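# Sparse Binary Psd Polytopes and the Correlation Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary psd polytope of a graph G is the convex hull of the positive semidefinite 0–1 matrices, projected onto the diagonal and the entries indexed by the edges of G. We ask when it is simply the intersection of the correlation cone of G with the unit hypercube. This happens if and only if G has neither K₄ nor the 3-sun as a minor. For every other graph, the polytope must be dilated about the origin by a factor of at least 3/2 in order to contain the intersection, and 3/2 suffices if G is series-parallel. For graphs of treewidth at most k, with k ≥ 3, the supremum of the factor is exactly k + 1. The factor is bounded on a class of graphs if and only if the treewidth is, and it equals (1 − o(1))√n for Kₙ. When the diagonal is fixed to one, as in clique partitioning, the only excluded minor is the 4-wheel.

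**Keywords:** Polyhedral combinatorics, binary psd matrices, graph minors.

## 1 Introduction

A symmetric matrix $M\in\{0,1\}^{n\times n}$ is positive semidefinite (psd) exactly when it has the following two equivalent descriptions (Letchford & Sørensen [15]):

- $M$ is a sum of matrices $vv^T$, for binary vectors $v$ with disjoint supports;
- there are disjoint subsets of $\{1,\dots,n\}$ such that $M_{ij}=1$ if and only if one of them contains both $i$ and $j$.

The convex hull of these matrices is the *binary psd polytope* $\mathcal P_n$. It is shown in [15] that the homogeneous facets of $\mathcal P_n$ are those of the correlation cone. It is also noted there that the 2-chorded odd cycle inequalities give inhomogeneous facets, so that $\mathcal P_n$ is in general smaller than the intersection of that cone with the unit hypercube.

In this paper, we ask which sparsity patterns can carry such facets, and how much the facets matter. For a graph $G$, let $P(G)$ be the projection of $\mathcal P_n$ onto the nodes and edges of $G$. Let $Q(G)$ be the intersection of the correlation cone of $G$ with the unit hypercube, and let $\lambda(G)$ be the least factor by which $P(G)$ must be dilated to contain $Q(G)$. To our knowledge, this parameter has not been studied.

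The boolean quadric and clique partitioning polytopes of a series-parallel graph are both described by bounds and cycle inequalities (Padberg [18], Chopra [5]). One might therefore expect $P(G)=Q(G)$ for all series-parallel graphs. This is false, because there is a second excluded minor. It is the *3-sun* $F_3$, obtained from a triangle by adding, for each edge, a new node adjacent to both ends of that edge. We prove the following.

- $P(G)=Q(G)$ if and only if $G$ has no $K_4$ or $F_3$ minor. Otherwise $\lambda(G)\ge 3/2$, with equality when $G$ is series-parallel (Proposition 7).
- The supremum of $\lambda$ over graphs of treewidth at most $k$ is $1$ for $k=1$, is $3/2$ for $k=2$, and is $k+1$ for all $k\ge3$ (Proposition 11).
- A class of graphs has bounded $\lambda$ if and only if it has bounded treewidth (Corollary 3). Moreover, $\lambda(K_n)=(1-o(1))\sqrt n$ (Proposition 13).

Optimising over $Q(G)$ amounts to solving the linear relaxation of a set packing problem, in which the value of a set is the sum of its node and edge weights. The partitioning version is the relaxation used in column generation for clustering (Mehrotra & Trick [16]; see also Cao et al. [4]). Game theorists have studied the corresponding gap when connected sets have *arbitrary* values. There is then no gap on forests (Demange [9]). The gap is at most $\sqrt n$ (Bachrach et al. [1]), and at most the treewidth plus one (Meir et al. [17]). These upper bounds carry over to $\lambda$. The known lower bounds do not, since they use values that need not come from node and edge weights. Indeed, at treewidth two the worst gap for arbitrary values is $3$ [17], twice ours.

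We set up the polytopes in Sect. 2. The excluded minor theorem is proved in Sect. 3, which also treats the clique partitioning polytope and thereby supplies a converse to a consequence of Chopra's work. The growth of $\lambda$ is the subject of Sect. 4.

## 2 Polytopes

### 2.1 The Binary Psd Polytope of a Graph

Let $G=(V,E)$ be a simple graph with $n\ge 1$ nodes. We use a variable $x_i$ for each node and a variable $y_{ij}$ for each edge. For $S\subseteq V$, the vector $\chi^S\in\{0,1\}^{V\cup E}$ has $x_i=1$ when $i\in S$, and $y_{ij}=1$ when $i,j\in S$.

A *packing* $\Pi$ is a possibly empty collection of disjoint non-empty subsets of $V$, called *blocks*. The blocks need not be cliques of $G$. Writing $\chi^\Pi=\sum_{S\in\Pi}\chi^S$, we define
$$
\begin{aligned}
P(G)&=\operatorname{conv}\{\chi^\Pi:\Pi\text{ is a packing}\},\\
\mathrm{COR}(G)&=\operatorname{cone}\{\chi^S:S\subseteq V\},\\
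Q(G)&=\{(x,y)\in\mathrm{COR}(G):x_i\le1\ (i\in V)\}.
\end{aligned}
$$
In particular, $P(K_n)=\mathcal P_n$. The following inequalities hold for every $\chi^S$, and hence on all three sets:
$$0\le y_{ij}\le x_i\qquad(\{i,j\}\in E),\tag{1}$$
$$y_{ij}+y_{ik}-y_{jk}\le x_i\qquad(\{i,j,k\}\text{ a triangle of }G).\tag{2}$$
By (1), $Q(G)$ is the intersection of $\mathrm{COR}(G)$ with the unit hypercube.

The polytope $P(G)$ is full-dimensional, contains the origin and generates the cone $\mathrm{COR}(G)$. Thus $P(G)=Q(G)$ if and only if every facet of $P(G)$ is either homogeneous or an upper bound $x_i\le1$.

A *fractional packing* gives weights $\mu_S\ge0$ to the non-empty subsets of $V$ so that $\sum_{S\ni i}\mu_S\le1$ for every node $i$. The points of $Q(G)$ are exactly the sums $\sum_S\mu_S\chi^S$ arising from fractional packings. The total weight is at most $n$, so the number
$$\lambda(G)=\min\{L\ge1:Q(G)\subseteq L\,P(G)\}$$
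is well defined. It is the worst ratio between the maxima of a linear function over $Q(G)$ and over $P(G)$.

Fixing the diagonal to one gives the *clique partitioning polytope* of $G$ and its relaxation:
$$\mathrm{PAR}(G)=\{y:(\mathbf 1,y)\in P(G)\},\qquad R(G)=\{y:(\mathbf 1,y)\in Q(G)\}.$$

### 2.2 Schedules and Minors

A *schedule of length* $L$ is a non-negative weighting $\pi$ of the packings with total weight $L$. It *realises* the point $\sum_\Pi\pi_\Pi\chi^\Pi$. A point lies in $L\,P(G)$ if and only if some schedule of length $L$ realises it. It is helpful to think of $\pi_\Pi$ as the time for which $\Pi$ is run.

We *restrict* a packing to $U\subseteq V$ by intersecting its blocks with $U$ and discarding empty sets. We restrict a schedule by restricting its packings and adding the weights of those that become equal.

**Proposition 1.** *Let $H$ be a minor of $G$. Then $\lambda(H)\le\lambda(G)$. Moreover, if $R(G)=\mathrm{PAR}(G)$, then $R(H)=\mathrm{PAR}(H)$.*

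*Proof.* Take disjoint connected sets $B_u\subseteq V$, one for each node $u$ of $H$, such that $G$ has an edge between $B_u$ and $B_v$ whenever $H$ has the edge $\{u,v\}$. Let $(x,y)\in Q(H)$ arise from a fractional packing. Replace each of its sets $S$ by $\bigcup_{u\in S}B_u$, and give weight one to each singleton lying outside all the $B_u$. This yields a point $(\hat x,\hat y)\in Q(G)$, and $\hat x=\mathbf 1$ if $x=\mathbf 1$.

Consider any schedule realising $(\hat x,\hat y)$. On each edge $\{i,j\}$ inside $B_u$ we have $\hat y_{ij}=\hat x_i=\hat x_j$. By (1), every packing of positive weight satisfies the same equations. It therefore either leaves $B_u$ uncovered or has $B_u$ inside one block. Contracting the sets $B_u$ and deleting the other nodes gives a schedule of the same length that realises $(x,y)$. Both claims follow. ∎

We also need the standard way of gluing two distributions with a common marginal.

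**Proposition 2.** *Let $V=V_1\cup V_2$. If two schedules, on $V_1$ and on $V_2$, have the same restriction to $V_1\cap V_2$, then both are restrictions of one schedule on $V$.*

*Proof.* Let the schedules be $\pi^1$ and $\pi^2$, with common restriction $\pi^0$. Suppose that $\Pi_1$ and $\Pi_2$ restrict to the same packing $\Pi_0$, where $\pi^0_{\Pi_0}>0$. For each block of $\Pi_0$, merge the two blocks that contain it. The result is a packing of $V$ that restricts to $\Pi_1$ and to $\Pi_2$. Give it weight $\pi^1_{\Pi_1}\pi^2_{\Pi_2}/\pi^0_{\Pi_0}$. Summing over $\Pi_2$ returns $\pi^1$, and summing over $\Pi_1$ returns $\pi^2$. ∎

## 3 Characterisation

### 3.1 Two Obstructions

For $w\in\mathbb R^{V\cup E}$, write $w(S)=w^T\chi^S$. All our lower bounds on $\lambda$ rest on the following observation.

**Proposition 3.** *Suppose that $w(S)\le1$ for all $S$, and that any two sets with $w(S)>0$ intersect. Then $w^T(x,y)\le1$ is valid for $P(G)$. Moreover, $\lambda(G)$ is at least the total weight of any fractional packing that uses only sets with $w(S)=1$.*

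*Proof.* A packing has at most one block of positive value, which gives validity. At the point of $Q(G)$ arising from the fractional packing, the left-hand side equals the total weight. ∎

*Example 1.* On $K_4$, consider the inequality
$$2y_{13}+2y_{14}+y_{23}+y_{24}-2y_{12}-y_{34}-2x_1\le1.$$
The sets of positive value are $\{2,3\}$, $\{2,4\}$, $\{1,3,4\}$, $\{2,3,4\}$ and $\{1,2,3,4\}$. Each has value one, and any two of them intersect. Giving weight $1/2$ to each of the first three shows that $\lambda(K_4)\ge3/2$.

Next, let $\mathcal A$ be a non-empty family of pairwise intersecting non-empty subsets of a finite set $X$. The graph $G_{\mathcal A}$ has the elements of $X$ as nodes, together with a node $t_A$ for each $A\in\mathcal A$. The nodes $t_A$ form a clique, and $t_A$ is also adjacent to the elements of $A$.

**Proposition 4.** *The inequality*
$$\sum_{A\in\mathcal A}\Big(\sum_{i\in A}y_{t_Ai}-(|A|-1)x_{t_A}\Big)-\sum_{\{A,B\}\subseteq\mathcal A}y_{t_At_B}\le1\tag{3}$$
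*is valid for $P(G_{\mathcal A})$. If no element of $X$ lies in more than $\Delta$ members of $\mathcal A$, then $\lambda(G_{\mathcal A})\ge|\mathcal A|/\Delta$.*

*Proof.* A set $S$ containing $r$ of the nodes $t_A$ has value
$$r-\binom r2-\sum_{A:\,t_A\in S}|A\setminus S|.$$
This is at most one, and it is positive only if $S$ contains a member of $\mathcal A$. So Proposition 3 applies. Give weight $1/\Delta$ to each set $A\cup\{t_A\}$. ∎

When $\mathcal A$ consists of the three pairs in a three-element set, $G_{\mathcal A}$ is the 3-sun. Hence $\lambda(F_3)\ge3/2$.

### 3.2 Triangles

The difficulty in the other direction is that a pair $\{i,j\}$ has five packings, while its only coordinates are $x_i$, $x_j$ and $y_{ij}$. Schedules that realise the same coordinates on an edge therefore need not agree there, and Proposition 2 cannot be applied directly. We resolve this by prescribing the missing parameter.

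Write $a^+=\max\{a,0\}$. Given a schedule realising $(x,y)$, let $z_{ij}$ be the total weight of the packings in which $i$ and $j$ are both covered, but by different blocks. We call the edge $\{i,j\}$ *spread* if
$$z_{ij}=(x_i+x_j-y_{ij}-1)^+ .$$
The restriction of a schedule to a spread edge is determined by $x_i$, $x_j$, $y_{ij}$ and the length. Indeed, the four non-empty packings of $\{i,j\}$ have weights $y_{ij}$, $z_{ij}$, $x_i-y_{ij}-z_{ij}$ and $x_j-y_{ij}-z_{ij}$.

**Proposition 5.** *Let $(x,y)\in Q(K_3)$.*

*(a) For any two edges, $(x,y)$ is realised by a schedule of length $1$ in which both are spread.*

*(b) The point $(x,y)$ is realised by a schedule of length $3/2$ in which all three edges are spread.*

*Proof.* Throughout, $\{i,j,k\}=\{1,2,3\}$. Put
$$t=\min\{y_{12},y_{13},y_{23}\},\qquad p_i=y_{jk}-t,\qquad q_i=x_i-y_{ij}-y_{ik}+t .$$
These numbers are non-negative by (1) and (2), and
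$$(x,y)=t\,\chi^{\{1,2,3\}}+\sum_i p_i\,\chi^{\{j,k\}}+\sum_i q_i\,\chi^{\{i\}}.$$
Let $\gamma=1-t-p_1-p_2-p_3$. The bound $x_i\le1$ becomes $q_i\le\gamma+p_i$. Since some $p_i$ is zero, we have $0\le\gamma\le1$. Substitution also gives
$$x_i+x_j-y_{ij}-1=q_i+q_j-\gamma .$$

Put $m_i=\min\{q_i,\gamma\}$ and $s_i=q_i-m_i$, so that $0\le s_i\le p_i$. Both schedules have the same first part. It gives weight $t$ to $\{\{1,2,3\}\}$ and, for each $i$, weight $s_i$ to $\{\{i\},\{j,k\}\}$ and weight $p_i-s_i$ to $\{\{j,k\}\}$. This part has length $1-\gamma$ and contributes $s_i+s_j$ to $z_{ij}$.

It remains to run each singleton $\{i\}$ for time $m_i$. Let $o_{ij}=(m_i+m_j-\gamma)^+$. We claim that
$$(q_i+q_j-\gamma)^+=s_i+s_j+o_{ij}.$$
This is clear if $s_i=s_j=0$. If, say, $s_i>0$, then $m_i=\gamma$ and both sides equal $s_i+q_j$. So $\{i,j\}$ is spread if the singletons $\{i\}$ and $\{j\}$ overlap for time exactly $o_{ij}$ in the second part.

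For (a), suppose that the two edges meet at node $1$. Within the time interval $[0,\gamma]$, run $\{1\}$ during $[0,m_1]$, and run $\{j\}$ during $[\gamma-m_j,\gamma]$ for $j=2,3$. The overlaps with $\{1\}$ are $o_{12}$ and $o_{13}$, and the total length is $1$.

For (b), number the nodes so that $m_1\ge m_2\ge m_3$, and use the following weights.

| Singletons present | Weight |
|---|---|
| 1, 2, 3 | $o_{23}$ |
| 1, 2 | $o_{12}-o_{23}$ |
| 1, 3 | $o_{13}-o_{23}$ |
| 1 | $m_1-o_{12}-o_{13}+o_{23}$ |
| 2 | $m_2-o_{12}$ |
| 3 | $m_3-o_{13}$ |

The weights are non-negative, because $o_{12}\ge o_{13}\ge o_{23}$, $\;o_{1j}\le m_j$ and $o_{13}-o_{23}\le m_1-m_2$. Each singleton $\{i\}$ runs for time $m_i$, and each pair overlaps for time $o_{ij}$. The length of this part is
$$\min\{\gamma,m_1+m_2\}+\min\{\gamma,m_1+m_3\}-m_1\;\le\;2\min\{\gamma,2m_1\}-m_1\;\le\;\tfrac32\gamma .$$
The whole schedule thus has length at most $1+\gamma/2\le3/2$, and we pad it with the empty packing. ∎

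### 3.3 The Excluded Minors

A *2-tree* is built from a triangle by repeatedly adding a node adjacent to both ends of an existing edge. We call it *two-sided* if each of its triangles has an edge that lies in no other triangle.

**Proposition 6.** *If $G$ is a 2-tree, then $\lambda(G)\le3/2$. If $G$ is a two-sided 2-tree, then $\lambda(G)=1$.*

*Proof.* Let $(x,y)\in Q(G)$. Its restriction to any triangle lies in $Q(K_3)$. By Proposition 5(b), each triangle has a schedule of length $3/2$ in which all its edges are spread. Any two of these schedules agree on a shared edge. Adding the triangles in their order of construction, and applying Proposition 2 each time, we obtain a schedule of length $3/2$ realising $(x,y)$.

If $G$ is two-sided, each triangle has at most two shared edges. We can then use Proposition 5(a) instead and obtain length $1$. ∎

We will use three known results.

- A graph is *series-parallel*, meaning that it has no $K_4$ minor, if and only if it is a subgraph of a 2-tree (see Diestel [12]).
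- A graph has no $K_4$ or $F_3$ minor if and only if it is a minor of the Cartesian product $Y\,\square\,K_2$ for some tree $Y$ (Kotlov [14], van der Holst [13]; the width parameter involved is due to Colin de Verdière [6]).
- The cut cone of a graph with no $K_5$ minor is described by $d\ge0$ and the inequalities $d_e\le\sum_{f\in C\setminus\{e\}}d_f$, for chordless cycles $C$ and edges $e\in C$ (Seymour [20]; see also Barahona & Mahjoub [2]).

Our main result can now be proved.

**Proposition 7.** *For any graph $G$, the following are equivalent.*

1. *$P(G)=Q(G)$.*
2. *$G$ has neither $K_4$ nor $F_3$ as a minor.*
3. *$P(G)$ is described by the bounds $0\le x_i\le1$, the inequalities (1), and the inequalities*
$$\sum_{f\in C\setminus\{e\}}y_f-y_e\le\sum_{i\in V(C)\setminus e}x_i\qquad(C\text{ a chordless cycle of }G,\ e\in C).\tag{4}$$

*If these conditions fail, then $\lambda(G)\ge3/2$, with equality whenever $G$ is series-parallel.*

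*Proof.* If condition 2 fails, then $\lambda(G)\ge3/2$ by Proposition 1 and the two obstructions of Subsect. 3.1. So condition 1 implies condition 2. For series-parallel graphs, Propositions 1 and 6 give $\lambda(G)\le3/2$. This proves the final assertion, once the equivalence is established.

Assume condition 2. Then $G$ is a minor of $Y\,\square\,K_2$, where we may suppose that the tree $Y$ has an edge. Each edge of $Y$ gives a 4-cycle in the product. Adding one diagonal to each such cycle produces a 2-tree. Each of its triangles contains a copy of an edge of $Y$, and that copy lies in no other triangle. The 2-tree is thus two-sided, and Propositions 1 and 6 give condition 1.

To deal with condition 3, add to $G$ a node $0$ adjacent to all the others. The covariance mapping
$$d_{0i}=x_i,\qquad d_{ij}=x_i+x_j-2y_{ij}$$
is a linear bijection from $\mathrm{COR}(G)$ to the cut cone of the new graph. The chordless cycles through $0$ are triangles, and their inequalities become (1). The inequalities of the other chordless cycles become (4). Non-negativity of $d$ follows from $x\ge0$ and (1).

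In particular, all inequalities in condition 3 are valid for $Q(G)$, so condition 3 implies condition 1. Conversely, if conditions 1 and 2 hold, then the new graph has no $K_5$ minor. Seymour's theorem then gives condition 3. ∎

The graphs in Proposition 7 have appeared before in connection with psd matrices. They are the graphs for which Colin de Verdière's corank parameter $\nu$ is at most two [6, 14].

The proposition also restricts the facets of $\mathcal P_n$ itself. The *support graph* of an inequality has all $n$ nodes, and has the edges whose variables have non-zero coefficients.

**Corollary 1.** *If an inhomogeneous inequality defines a facet of $\mathcal P_n$ and is not an upper bound $x_i\le1$, then its support graph has a $K_4$ or $F_3$ minor.*

*Proof.* Let $G$ be the support graph, and suppose that it has neither minor. The inequality is valid for $P(G)=Q(G)$. It is therefore implied by upper bounds and homogeneous inequalities, all of which are valid for $\mathcal P_n$. Since it defines a facet of a full-dimensional polytope, it is a multiple of one of them. This is a contradiction. ∎

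### 3.4 The Clique Partitioning Polytope

Let $W_4$ be the wheel with hub $0$ and rim $1,2,3,4$. Chopra [5] described $\mathrm{PAR}(G)$ completely for graphs with no $W_4$ minor, and the "if" part of the next result can be derived from his description. We give a short direct proof, and add the converse.

**Proposition 8.** *$R(G)=\mathrm{PAR}(G)$ if and only if $G$ has no $W_4$ minor.*

*Proof.* We first show that $\mathrm{PAR}(W_4)$ satisfies
$$y_{14}+\sum_{i=1}^3\big(y_{0i}+y_{0,i+1}-2y_{i,i+1}\big)\le3 .\tag{5}$$
For a partition, each bracket is an integer not exceeding one. It equals one only if exactly one of $i$ and $i+1$ shares a block with $0$. If all three brackets equal one, then exactly one of $1$ and $4$ shares a block with $0$, and so $y_{14}=0$. This proves (5).

Now give weight $1/2$ to each of $\{0,1,3\}$, $\{0,2,4\}$, $\{1,4\}$, $\{2\}$ and $\{3\}$. We obtain a point of $R(W_4)$ at which the left-hand side of (5) is $7/2$. By Proposition 1, the "only if" part follows.

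For the "if" part we use induction on $n$. Deza, Grötschel & Laurent [11] showed that $\mathrm{PAR}(K_4)$ is described by non-negativity and the inequalities
$$y_{ij}+y_{ik}-y_{jk}\le1,\qquad y_{ij}+y_{ik}+y_{il}-y_{jk}-y_{jl}-y_{kl}\le1,$$
where the indices are distinct. With $x_i$ in place of the right-hand side $1$, both hold for every $\chi^S$. Hence they are valid for $R(K_4)$. Together with Proposition 1, this settles the case $n\le4$.

Let $n\ge5$. By a theorem of Tutte (see [12]), a 3-connected graph with at least five nodes contracts to a 3-connected graph with exactly five. The complement of such a graph is a matching, so the graph contains $W_4$. Hence $G$ is not 3-connected.

Choose a smallest separating set $U$, so that $|U|\le2$, and let $V_1,V_2$ be the two sides, with $V_1\cap V_2=U$. Let $G_s$ be the subgraph induced by $V_s$, with $U$ made into a clique. By the minimality of $U$, each $G_s$ is a minor of $G$ with fewer nodes.

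A fractional packing that gives a point of $R(G)$ restricts to points of $R(G_1)$ and $R(G_2)$. If $|U|=2$, these have the same value on the edge $U$. By induction, they are realised by schedules of length $1$, and these use only partitions. The two schedules therefore agree on $U$, and Proposition 2 completes the proof. ∎

The lifting procedure at the end of [15] requires a facet of the clique partitioning polytope to have a homogeneous lifting. The next result identifies the graphs on which every tight valid inequality has one.

**Corollary 2.** *A graph $G$ has no $W_4$ minor if and only if the following holds for every $b\in\mathbb R^E$. There is a vector $\alpha\in\mathbb R^V$ such that $b^Ty\le\alpha^Tx$ is valid for $P(G)$ and*
$$\sum_{i\in V}\alpha_i=\max\{b^Ty:y\in\mathrm{PAR}(G)\}.$$

*Proof.* By linear programming duality, the maximum of $b^Ty$ over $R(G)$ is the minimum of $\sum_i\alpha_i$ over all $\alpha$ for which $b^Ty\le\alpha^Tx$ holds at every $\chi^S$. Now apply Proposition 8. ∎

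In the graph games of Deng & Papadimitriou [10], such a vector $\alpha$ divides the value of a best partition among the players so that no coalition can do better on its own. A division of this kind thus exists for all edge weights exactly when $G$ has no $W_4$ minor.

## 4 The Strength of the Inhomogeneous Inequalities

### 4.1 Upper Bounds

Let $\operatorname{tw}(G)$ denote the treewidth of $G$. The next bounds are those of [1, 17], expressed in our notation. We include a proof for completeness.

**Proposition 9.** *$\lambda(G)\le\min\{\sqrt n,\ \operatorname{tw}(G)+1\}$.*

*Proof.* Let $L$ be the right-hand side, and let $\mu$ be a fractional packing. Splitting a set into its connected components changes neither the point of $Q(G)$ nor the load on any node. We may therefore assume that all sets in the support of $\mu$ are connected.

We claim that every non-empty subfamily of the support has a member $S$ such that the members meeting $S$, including $S$ itself, have total weight at most $L$.

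For the bound $\sqrt n$, take a smallest member $S$, and let $m$ be the total weight of the subfamily. Then $m|S|\le n$, and the weight meeting $S$ is at most $\min\{m,|S|\}\le\sqrt n$.

For the other bound, root a tree decomposition of minimum width. The bags meeting a connected set form a subtree. Choose $S$ so that the top bag of its subtree is as deep as possible. Every member that meets $S$ then meets this bag, so their total weight is at most $\operatorname{tw}(G)+1$.

Using the claim, we assign to each set $S$ a finite union of subintervals of $[0,L]$, of total length $\mu_S$, so that intersecting sets receive disjoint times. We remove the member given by the claim, treat the others by induction, and then find room for it. The result is a schedule of length $L$. ∎

### 4.2 Graphs of Given Treewidth

To obtain matching lower bounds, we use homogeneous inequalities as penalties that force the shape of a block. A *penalty* is a linear function $\phi$ that takes a non-negative integer value $\phi(S)$ at every $\chi^S$. The slacks of (1) and (2) are examples. Given a penalty $\phi$ and a non-empty set $T\subseteq V$, we call $S$ *admissible* if $\phi(S)=0$ and $S$ meets $T$.

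**Proposition 10.** *Suppose that every admissible set contains exactly one node of $T$, and that any two admissible sets intersect. Then $\lambda(G)$ is at least the total weight of any fractional packing of admissible sets.*

*Proof.* The function $\sum_{i\in T}x_i-|T|\,\phi(x,y)$ has value one on admissible sets and value at most zero on all other sets. Apply Proposition 3. ∎

**Proposition 11.** *For every integer $k\ge1$,*
$$\sup\{\lambda(G):\operatorname{tw}(G)\le k\}=\begin{cases}1&\text{if }k=1,\\ 3/2&\text{if }k=2,\\ k+1&\text{if }k\ge3.\end{cases}$$

*Proof.* The first two cases follow from Proposition 7, since $F_3$ has treewidth two. Let $k\ge3$. In view of Proposition 9, it suffices to construct, for each $m\ge2$, a graph of treewidth at most $k$ with $\lambda\ge(k+1)m/(m+1)$.

Start with a clique $T=\{t_0,\dots,t_k\}$. For each pair $i<j$, attach a gadget with new nodes $a_1,\dots,a_m$ and $c_2,\dots,c_m$, and write $c_1=t_i$. The gadget consists of

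- the triangles $\{c_s,a_s,c_{s+1}\}$ for $s<m$,
- the edge $\{c_m,a_m\}$, and
- the edges $\{t_j,a_s\}$ for $s\le m$.

The bags $\{t_j,c_s,a_s,c_{s+1}\}$ for $s<m$, followed by $\{t_j,c_m,a_m\}$, form a path. Attaching the first bag of each such path to the bag $T$ gives a tree decomposition of width $k$.

Let $\phi$ be the sum, over all gadgets, of
$$y_{t_it_j}+\sum_{s<m}\big(x_{c_s}-y_{c_sa_s}-y_{c_sc_{s+1}}+y_{a_sc_{s+1}}\big)+\big(x_{c_m}-y_{c_ma_m}\big)+\sum_{s\le m}\big(x_{t_j}-y_{t_ja_s}\big).$$
Each term is the slack of one of the inequalities (1) and (2), so $\phi$ is a penalty. Because of the terms $y_{t_it_j}$, an admissible set contains only one node of $T$.

Let $S$ and $S'$ be admissible, with $t_i\in S$, $t_j\in S'$ and $i<j$. In the gadget for this pair, let $s$ be the largest index with $c_s\in S$. The term that begins with $x_{c_s}$ forces $a_s\in S$. The last sum forces $S'$ to contain all of $a_1,\dots,a_m$. Hence $S$ and $S'$ intersect, and Proposition 10 applies.

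For $0\le i\le k$ and $1\le s\le m$, let $S_{i,s}$ consist of

- the node $t_i$,
- the nodes $c_2,\dots,c_s$ and $a_s$ of every gadget $(i,j)$ with $j>i$, and
- the nodes $a_1,\dots,a_m$ of every gadget $(h,i)$ with $h<i$.

Every term of $\phi$ vanishes on $S_{i,s}$, so these $(k+1)m$ sets are admissible. Each node $a_s$ lies in $m+1$ of them, and every other node lies in at most $m$. Giving each set weight $1/(m+1)$ proves the bound. ∎

### 4.3 Grids

For arbitrary set values, Bousquet, Li & Vetta [3] obtain large gaps from grid minors. The natural sets to use are crosses, each formed by a row and a column. With node and edge weights alone, we must also prevent a block from turning where two crosses meet. A 4-wheel achieves this.

**Proposition 12.** *If $G$ has the $3k\times3k$ grid as a minor, then $\lambda(G)\ge k/2$.*

*Proof.* Divide the grid into $k^2$ cells of size $3\times3$. Between adjacent cells, keep only the middle edge, and call it a *link*. Contract the $i$th diagonal cell to a single node $t_i$. In every other cell, contract each corner into the next boundary node in clockwise order. Each such cell becomes a 4-wheel, whose rim nodes we call north, east, south and west. By Proposition 1, it suffices to treat the resulting graph. Put $T=\{t_1,\dots,t_k\}$.

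Let $\phi$ be the sum of the following terms:

- $x_u+x_v-2y_{uv}$, for each link $\{u,v\}$;
- $x_h+x_u+x_v+2y_{uv}-2y_{hu}-2y_{hv}$, for each rim edge $\{u,v\}$ of a wheel with hub $h$.

At $\chi^S$, these terms equal $(x_u-x_v)^2$ and $(x_u+x_v-x_h)^2$, so $\phi$ is a penalty. It vanishes exactly when two conditions hold. First, $S$ contains both ends of each link or neither. Second, from each wheel $S$ takes either nothing, or the hub and one pair of opposite rim nodes.

Let $S_i$ consist of $t_i$, the west, hub and east nodes of the wheels in row $i$, and the north, hub and south nodes of the wheels in column $i$. Then $S_i$ is admissible. Following the links outwards from $t_i$ shows that every admissible set containing $t_i$ contains $S_i$.

For $i\ne j$, the sets $S_i$ and $S_j$ share the hub of cell $(i,j)$, and together they cover that whole wheel. So any two admissible sets intersect, and none contains two nodes of $T$. Every node lies in at most two of the sets $S_i$. Give each of them weight $1/2$ and apply Proposition 10. ∎

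**Corollary 3.** *A class of graphs has bounded $\lambda$ if and only if it has bounded treewidth. Moreover, for every graph $H$ there is a constant $c_H>0$ such that every graph $G$ with no $H$ minor satisfies*
$$c_H\,(\operatorname{tw}(G)+1)\le\lambda(G)\le\operatorname{tw}(G)+1 .$$

*Proof.* Graphs of sufficiently large treewidth contain any given grid as a minor (Robertson & Seymour [19]). If a fixed graph $H$ is excluded as a minor, there is a grid minor whose side is at least a positive constant, depending only on $H$, times the treewidth (Demaine & Hajiaghayi [8]). Combine these facts with Propositions 9 and 12 and the bound $\lambda\ge1$. ∎

### 4.4 Complete Graphs

We end by returning to $\mathcal P_n$. For arbitrary set values, projective planes show that the bound $\sqrt n$ is asymptotically tight [1]. Applying Proposition 4 to all lines of a plane would double the number of nodes and lose a factor of $\sqrt2$. We avoid this by using a small, evenly distributed family of lines.

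**Proposition 13.** *As $n\to\infty$, we have $\lambda(K_n)=(1-o(1))\sqrt n$.*

*Proof.* The upper bound is in Proposition 9. For the lower bound, let $p$ be an odd prime and put $r=\lceil p^{3/4}\rceil\le p$. Let $X$ consist of $\mathbb F_p^2$ and a further point $\infty_m$ for each $m\in\mathbb F_p$. Let $\mathcal A$ consist of the $pr$ lines
$$A_{m,c}=\{(u,v)\in\mathbb F_p^2:v=mu+m^2+c\}\cup\{\infty_m\}\qquad(m\in\mathbb F_p,\ 1\le c\le r).$$
Any two of them intersect, and each point $\infty_m$ lies on $r$ of them.

For a point $(u,v)$ and a fixed $c$, the slopes $m$ with $(u,v)\in A_{m,c}$ are the roots of a quadratic. So $(u,v)$ lies on exactly
$$r+\sum_{c=1}^r\left(\frac{u^2+4v-4c}{p}\right)$$
of the lines, where the summand is the Legendre symbol. Up to sign, the sum is a sum of Legendre symbols over $r$ consecutive integers. By the Pólya–Vinogradov inequality (see Davenport [7]), its absolute value is at most $\sqrt p\,\ln p$. Proposition 4 now gives
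$$\lambda(G_{\mathcal A})\ge\frac{pr}{r+\sqrt p\,\ln p}=(1-o(1))\,p .$$

The graph $G_{\mathcal A}$ has $p^2+p+pr=(1+o(1))p^2$ nodes. Choose $p$ to be the largest prime for which this number is at most $n$. By the prime number theorem, $p=(1-o(1))\sqrt n$. Since $G_{\mathcal A}$ is a subgraph of $K_n$, the result follows from Proposition 1. ∎

Thus, even with every facet of the correlation cone and every upper bound in hand, the resulting bound for optimisation over $\mathcal P_n$ can be too large by a factor of $(1-o(1))\sqrt n$. The inequalities (3) alone exhibit this gap.
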